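# The Price of Timed Death in Mortal Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mortal arm expires either after a number of timesteps (timed death) or after a number of pulls (budgeted death). We ask what fraction of the optimal budgeted reward can be earned under timed death from the same supply of arms. There are $k\ge2$ arms alive at a time, and their payoffs are i.i.d. from a known distribution and independent of the lifetimes. We determine the worst-case fraction exactly, for each $k$, in three cases. For arbitrary lifetimes, fixed in advance and announced at birth, it is $\min_{v\in\{1,\dots,k\}}\left(\frac1v+\frac{v-1}{2k}\right)\sim\sqrt{2/k}$. For long-run reward with i.i.d. lifetimes of finite mean it is $\frac{k+1}{2k}$. For long-run reward with unannounced geometric lifetimes it is $1-(1-1/k)^k$. All three hold for both deterministic and stochastic rewards. In the first case, an algorithm that is told no lifetimes still earns a fraction $(1-o(1))\sqrt{2/k}$ with deterministic rewards, and $\Omega(1/\sqrt k)$ in general.

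Chakrabarti, Kumar, Radlinski and Upfal [1] introduced both kinds of death. They observed that, once the lifetimes are fixed, every sequence of pulls allowed under timed death is also allowed under budgeted death (Lemma 3 of their supplementary proofs). We study the converse. In advertising terms, how much is lost when campaigns have end dates instead of impression budgets? The loss could a priori be a factor $k$, since each step consumes a unit of life from all $k$ arms and only one of them is pulled.

**Setting.** Each arm has a payoff $X\in[0,1]$ with $E[X]=m>0$, and a feedback sequence $Z_1,Z_2,\dots$. Its $n$th pull earns $X$ and shows the algorithm $Z_n$. The vectors $(X,Z_1,Z_2,\dots)$ are i.i.d. across arms. Their law, the *reward model*, is known and otherwise arbitrary. The deterministic model of [1] has $Z_n=X$. The stochastic model has conditionally independent Bernoulli$(X)$ feedback.

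An algorithm pulls at most one arm per step. Skipping a step is no advantage under timed death, since one can pull any arm and set its feedback aside for later.

A *schedule* divides the steps $0,\dots,t-1$ into consecutive intervals, separately in each of $k\ge2$ *slots*. Each interval is the life of an arm $i$, and its length is the lifetime $L_i$. The schedule is fixed before the payoffs are drawn. Under timed death, arm $i$ can be pulled only during its interval. Under budgeted death, it can be pulled at any time from its birth on, at most $L_i$ times. Thus the two models have the same arms, and births do not wait for a budget to be exhausted. Let $R_{timed}\le R_{budgeted}$ be the optimal expected total rewards when the schedule is known.

A *rule* is a randomized stopping time $\tau\in\{0,1,\dots,\infty\}$ for the feedback of one arm. It is described by the sequence $P(\tau>n\mid Z_1,\dots,Z_n)$, $n\geq 0$. These sequences form a convex set that is compact in the product of the weak $L^2$ topologies. Our objectives and constraints are linear and continuous on this set, so all maxima over rules below are attained.

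**Earlier work.** The optimal algorithm DetOpt of [1] is for deterministic rewards and infinitely many arms. Tracà, Rudin and Yan [2] bound regret when lifetimes are known or estimated. We know of no earlier converse to the reduction in [1].

The closest technical work is that of Guha and Munagala [3]. Improving on Farias and Madan [4], they show that finite-horizon Bayesian bandits can earn half the value of a relaxation in the style of Whittle [5], and that this is tight. Their arms are all present throughout. Lemma 2 restates the relaxation and their truncation argument. Theorem 7 extends their factor from a common lifetime to all lifetime distributions of finite mean, and its tight example is essentially theirs.

Theorem 4 splits rewards at a threshold, as in Samuel-Cahn's prophet inequality [6]. The constant in Theorem 8 is the familiar correlation gap. Related bounds for perishable goods, without learning, appear in [7, 8].

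**Theorem 1** (Discrete renewal theorem [9, Chapter XIII]). *Let $D$ be a positive integer random variable with mean $L<\infty$, and let $d$ be the greatest common divisor of its support. Let $u_b$ be the probability that $b$ is a partial sum of independent copies of $D$, with $u_0=1$. Then $u_{jd}\to d/L$ as $j\to\infty$.*

**Lemma 2.** *For $z\ge0$ let $U_\ell(z)=\max_{\tau\le\ell}E[(X-z)\tau]$. Then:*

*(a) $R_{budgeted}\le zt+\sum_iU_{L_i}(z)$, even if all arms are available from the start. In particular, $R_{budgeted}\le kmt$.*

*(b) $\min(\tau,y)\ge\tau y/\ell$ whenever $0\le\tau,y\le\ell$.*

Proof. Let $N_i$ be the number of pulls of arm $i$. Fix the other arms and the algorithm's coins. Then $N_i$ is a stopping time for the feedback of arm $i$, bounded by $L_i$, so $E[(X_i-z)N_i]\le U_{L_i}(z)$. Summing and using $\sum_iN_i\le t$ gives (a). For the special case take $z=0$ and use $\sum_iL_i=kt$. Part (b) holds because $\tau y=\min(\tau,y)\max(\tau,y)$. □

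**Theorem 3** (Arbitrary lifetimes). *Let*
$$\gamma_k=\min_{v\in\{1,\dots,k\}}\left(\frac1v+\frac{v-1}{2k}\right)=\sqrt{\frac2k}-\frac1{2k}+O(k^{-3/2}).$$

*(1) For every reward model and every $n\in\{0,\dots,k-1\}$, there is a timed algorithm, told only each arm's lifetime at its birth, whose expected reward on every schedule is at least*
$$mt+\frac nk\left(R_{budgeted}-\frac{n+1}2\,mt\right).$$

*(2) A mixture of these algorithms, with weights depending only on $k$, earns at least $\gamma_kR_{budgeted}$ in expectation on every schedule.*

*(3) The ratio $R_{timed}/R_{budgeted}$ comes arbitrarily close to $\gamma_k$, in both the deterministic and the stochastic model.*

Proof. For (1), put $z=(n+1)m/2$. Let $\tau_i$ attain $U_{L_i}(z)$, and write
$$W=\sum_iE[X_i\tau_i],\qquad C=\sum_iE[\tau_i].$$
The algorithm draws a uniformly random ordered list of $n+1$ distinct slots. Arms in the first $n$ of them follow the rules $\tau_i$. Arms in the last one follow the constant rule $L_i$. At each step the algorithm pulls in the first listed slot whose current arm has not been stopped by its rule.

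Fix the list, and consider an arm $i$ in a listed slot, with rule $\tau$. Let $b_i$ be the number of steps of its life that are taken by earlier slots in the list. This number depends only on those slots, so it is independent of $(X_i,\tau)$. The arm is pulled $\min(\tau,L_i-b_i)$ times. By Lemma 2(b), and since $E[X_i\tau]\le mL_i$, it earns in expectation at least
$$E[X_i\tau]\left(1-\frac{E[b_i]}{L_i}\right)\ge E[X_i\tau]-mE[b_i].$$
Within one slot, the $b_i$ add up to the total number of pulls in earlier slots.

Now average over the list. The rules in each of the first $n$ positions have total expected reward $W/k$ and ask for $C/k$ pulls in expectation. The rules in the last position have total expected reward $mt$. So the algorithm earns at least
$$mt+\frac{nW}k-\frac{mC}k\sum_{j=1}^{n+1}(j-1)=mt+\frac nk(W-zC).$$
By Lemma 2(a), $W-zC\ge R_{budgeted}-zt$. This proves (1).

For (2), let $\beta=R_{budgeted}/(mt)$. The bound in (1) is $mt\,f_n(\beta)$, where
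$$f_n(\beta)=1+\frac nk\left(\beta-\frac{n+1}2\right).$$
If $k=2$, then $\beta\le2$ and $f_1(\beta)\ge3\beta/4=\gamma_2\beta$.

If $k\ge3$, let $v$ be the least positive integer with $v(v+1)\ge2k$. Then $v\le k-1$. Comparing consecutive terms shows that $v$ attains the minimum defining $\gamma_k$. We have
$$f_{v-1}(0)>0\ge f_v(0),\qquad f_{v-1}(v)=f_v(v)=1+\frac{v(v-1)}{2k}=\gamma_kv.$$
Hence a convex combination of the affine functions $f_{v-1}$ and $f_v$ equals $\gamma_k\beta$ identically, which proves (2). The expansion of $\gamma_k$, and the bound $\gamma_k\le\sqrt{2/k}$, follow from $|v-\sqrt{2k}|<1$ and
$$\frac1v+\frac v{2k}=\sqrt{\frac2k}+\frac{(v-\sqrt{2k})^2}{2kv}.$$

For (3), let $X=1$ with probability $q$ and $X=0$ otherwise. The deterministic and stochastic models then coincide. Fix $v\in\{1,\dots,k\}$. Every slot repeats the same pattern of $k$ steps: one *long* arm of lifetime $v$, followed by $k-v$ arms of lifetime 1.

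Under timed death, the $j$th step of a pattern, $j\le v$, can pay only if one of the at most $j$ long arms tried so far in this pattern has payoff 1. This has probability at most $jq$. Each of the other steps earns at most $q$ in expectation. When $k$ divides $t$, we obtain
$$\frac{R_{timed}}t\le\frac qk\left(\frac{v(v+1)}2+k-v\right)=q\left(1+\frac{v(v-1)}{2k}\right).$$

Under budgeted death, take only the long arms, in order of birth. Pull each once, and exhaust it if its payoff is 1. The $j$th long arm is born no later than the $j$th step, so this algorithm never waits. By the law of large numbers its reward per step tends to $qv/(1+q(v-1))$. Let $t\to\infty$ and then $q\to0$. The resulting upper bound on the ratio tends to $\frac1v+\frac{v-1}{2k}$, and we choose the minimizing $v$. □

The next two algorithms learn of a death only when it happens. They are still compared with the budgeted optimum that knows the whole schedule. The first is a version of DetOpt with a different threshold and a rotating order of exploration.

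**Theorem 4** (Unannounced lifetimes, deterministic rewards). *Let $k\ge3$ and let rewards be deterministic. There is a timed algorithm, told no lifetimes, whose expected reward on every schedule is at least*
$$\frac{\sqrt{2k+1}-1}{k}\,R_{budgeted}\ \ge\ \left(\gamma_k-\frac1k\right)R_{budgeted}.$$

Proof. Let $\psi(x)=E[(X-x)^+]$, and put
$$\nu=\sqrt{2k+1}-1,\qquad z=m(1+\nu/2),\qquad y=m+\nu\psi(z).$$
Note that $\nu z=km$. With deterministic rewards, an optimal rule either ignores the arm, or pulls it once and then exhausts it exactly when $X>z$. Thus
$$U_\ell(z)=\big((\ell-1)\psi(z)-\nu m/2\big)^+.$$

The algorithm draws $\sigma$ uniformly modulo $k$. We say that step $s$ *visits* the arm in slot $s+\sigma \pmod k$. If the arm pulled in the preceding step is alive and has payoff greater than $y$, it is pulled again. Otherwise the step is *free*, and the visited arm is pulled.

Split the payoff of each pull as $\min(X,y)+(X-y)^+$. Credit the first part to the visited arm and the second part to the pulled arm.

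Fix $\sigma$ and an arm $i$. Let $\rho_1>\rho_2>\cdots$ be its remaining lifetimes at its visits, counting the current step. Consecutive values differ by $k$, and the last is at most $k$. Let $J$ be the index of its first free visit, with $J=\infty$ if there is none. The arm is not pulled before that visit, so $J$ is independent of $X_i$. Given $J$, its credits are as follows.

- Each visit $j<J$ gives $y$.
- Each visit $j\ge J$ gives at least $\min(X_i,y)$, which has mean $m-\psi(y)$.
- If $J<\infty$, the second parts have total mean $\rho_J\psi(y)=\sum_{j\ge J}\min(\rho_j,k)\psi(y)$.

So for every value of $J$ the expected credit is at least
$$\sum_j\Big(m+\min\{y-m,\ (\rho_j-1)\psi(y),\ (k-1)\psi(y)\}\Big).$$
Each step in the life of an arm is a visit with probability $1/k$. The expected total reward is therefore at least
$$mt+\frac1k\sum_i\sum_{r=1}^{L_i-1}\min\{\nu\psi(z),\ r\psi(y),\ (k-1)\psi(y)\}.\tag{$*$}$$

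We show that the inner sum is at least $\nu U_{L_i}(z)$. Let $\theta=\psi(z)/m\in[0,1]$. If $\theta=0$ then $U_{L_i}(z)=0$, so assume $\theta>0$. We claim that
$$\psi(y)\ge\theta^2m\qquad\text{and}\qquad\psi(y)\ge(2\sqrt2-2)\theta m.$$
If $\theta\le1/2$, then $y\le z$ and $\psi(y)\ge\theta m$, which gives both. If $\theta>1/2$, then $1<y/z\le2\theta$. Since $\psi$ is convex and $\psi(0)=m$,
$$\psi(y)\ge m-\frac yz(1-\theta)m\ge(1-2\theta+2\theta^2)m.$$
Both claims now follow, from $(1-\theta)^2\ge0$ and from $1+2\theta^2\ge2\sqrt2\,\theta$.

For $k\ge3$ we have $\nu\le(2\sqrt2-2)(k-1)$: this holds at $k=3$, and the right side grows faster. By the second claim, the third entry of the minimum in $(*)$ can be dropped. By the first claim,
$$\sum_{r\ge1}\big(\nu\psi(z)-r\psi(y)\big)^+\le\frac{\nu^2\psi(z)^2}{2\psi(y)}\le\frac{\nu^2m}2.$$
The inner sum in $(*)$ is thus at least $(L_i-1)\nu\psi(z)-\nu^2m/2$. It is also nonnegative, so it is at least $\nu U_{L_i}(z)$.

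By Lemma 2(a), the expected reward is at least
$$mt+\frac\nu k(R_{budgeted}-zt)=\frac\nu kR_{budgeted}.$$
Finally, $\nu/k\ge\sqrt{2/k}-1/k\ge\gamma_k-1/k$. □

**Theorem 5** (Unannounced lifetimes, any reward model). *For every reward model there is a timed algorithm, told no lifetimes, whose expected reward on every schedule is at least $R_{budgeted}/(20\sqrt k)$.*

Proof. If $k<400$, always pull in the first slot. This earns $mt\ge R_{budgeted}/k$, which suffices.

Otherwise let $n=\lfloor13\sqrt k\rfloor<k$, and define
$$\phi(\ell)=\max\{E[X\tau]:\ \tau\le\ell,\ E[\tau]\le\ell/(8n)\}.$$
Choose $n$ slots uniformly at random. Divide the life of each arm in these slots into phases of nominal lengths $1,2,4,\dots$, the last of which may be cut short. A phase of nominal length $\ell$ runs the rule attaining $\phi(\ell)$ from the beginning of the arm's feedback sequence. This is possible because $Z_1,\dots,Z_j$ are known after $j$ pulls in the phase. Call the value of this rule the *demand* of the phase.

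At each step, serve a current phase of smallest nominal length among those whose rules have not stopped. If there is none, pull in a fixed unchosen slot.

In its first $a$ steps, an arm begins phases of total nominal length less than $2a$. So the expected total demand is at most $n\cdot2t/(8n)=t/4$. The unchosen slot is pulled at times independent of its payoffs, and hence earns at least $3mt/4$ in expectation.

Consider an arm $i$ in a chosen slot. Its longest complete phase has length $\ell>L_i/4$. In any other chosen slot, the phases of nominal length at most $\ell$ that overlap this phase have total nominal length at most $4\ell$. Indeed, an arm born earlier contributes at most $2\ell$, and the arms born during the phase together contribute at most $2\ell$.

The total demand $Y$ of all these competing phases is independent of arm $i$, and $E[Y]\le\ell/2$. If our phase has demand $\tau$, it receives at least $\min(\tau,(\ell-Y)^+)$ pulls. By Lemma 2(b) it earns at least $\phi(\ell)/2$ in expectation.

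To bound $\phi(\ell)$, let $\tau^*$ attain $U_{L_i}(nm)$. Since this value is nonnegative,
$$nmE[\tau^*]\le E[X\tau^*]\le mL_i<4m\ell.$$
So the rule that equals $\min(\tau^*,\ell)$ with probability $1/32$, and 0 otherwise, is feasible for $\phi(\ell)$. Lemma 2(b) gives $\phi(\ell)\ge E[X\tau^*]/128\ge U_{L_i}(nm)/128$.

Each slot is chosen with probability $n/k$. By Lemma 2(a), the expected reward is at least
$$\frac{3mt}4+\frac n{256k}(R_{budgeted}-nmt).$$
The theorem follows from $n^2\le169k$ and $n\ge12.8\sqrt k$. □

The example in Theorem 3 alternates between long-lived and short-lived arms in all slots at once. We now show that independence limits the loss to a constant factor.

From here on, lifetimes are i.i.d. copies of $D$, with $E[D]=L<\infty$, independent of payoffs and feedback. Each slot starts with a newborn arm. Lifetimes are either *announced*, in which case a rule may also depend on $D$, or *unannounced*, in which case a death is seen only when it occurs.

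By Theorem 1, each slot produces $t/L+o(t)$ arms in expectation during $t$ steps. We give the budgeted algorithm the matching supply of $\lceil kt/L\rceil$ arms, all available from the start, with the same information about lifetimes. Let $\mu_{timed}$ and $\mu_{budgeted}$ be the lower limits, as $t\to\infty$, of the optimal expected rewards per step.

**Lemma 6.** *For a rule $\tau$, let $c(\tau)=E[\min(\tau,D)]$ and $w(\tau)=E[X\min(\tau,D)]$. There are a rule $\tau$ and numbers $0\le z\le B$ such that*
$$c(\tau)=L/k,\qquad w(\tau)=BL/k,$$
*and $\tau$ maximizes $w-zc$ over all rules. Moreover, $\mu_{budgeted}=B$.*

Proof. The function $h(x)=\max\{w(\tau):c(\tau)=x\}$ is concave on $[0,L]$. It vanishes at 0 and is largest at $L$. Let $\tau$ attain $h(L/k)$, let $B=h(L/k)/(L/k)$, and let $z$ be the slope of a supporting line at $L/k$. Then $0\le z\le B$, and $\tau$ maximizes $w-zc$, with value $(B-z)L/k$.

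Consider one arm under any budgeted algorithm, and fix the other arms and the coins. The number of pulls of this arm is $\min(\tau',D)$ for some rule $\tau'$. In the unannounced case, $\tau'$ is the number of pulls it would receive if it never died. As in Lemma 2(a), the expected reward is at most
$$zt+\lceil kt/L\rceil(B-z)L/k=Bt+O(1).$$

Conversely, run $\tau$ on the arms one after another. By the law of large numbers, finishing all of them takes $t+o(t)$ steps and earns $Bt+o(t)$. Stopping after $t$ steps loses $o(t)$. □

**Theorem 7** (I.i.d. lifetimes). *For every reward model and every lifetime distribution of finite mean, announced or not,*
$$\mu_{timed}\ge\frac{k+1}{2k}\,\mu_{budgeted}.$$
*For each $k$ the constant is best possible, in both the deterministic and the stochastic model.*

Proof. Give every arm the rule $\tau$ of Lemma 6. At each step, pull in the lowest-numbered slot whose arm has not been stopped. By Wald's identity, each slot is pulled at most $(t/L+o(t))c(\tau)=t/k+o(t)$ times in expectation.

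Fix slot $j$. Let $I_s$ indicate that slots $1,\dots,j-1$ do not use step $s$. These indicators are independent of the arms of slot $j$, and
$$\sum_{s<t}E[I_s]\ge\left(1-\frac{j-1}k\right)t-o(t).$$

Attach to each arm the variable $\xi=X\min(\tau,D)/D$, and let $\xi_s$ be its value for the arm in slot $j$ at step $s$. Suppose that the life of an arm of slot $j$ contains $Y$ steps $s<t$ with $I_s=1$. Then it earns $X\min(\tau,Y)\ge\xi Y$, by Lemma 2(b). So slot $j$ earns at least $\sum_{s<t}E[I_s]E[\xi_s]$ in expectation.

All lifetimes and birth times are multiples of $d$. With $r=\lfloor s/d\rfloor$, Theorem 1 and dominated convergence give
$$E[\xi_s]=\sum_{a=0}^ru_{(r-a)d}\,E[\xi;D>ad]\ \longrightarrow\ \frac{E[\xi D]}L=\frac Bk.$$
Summing over the slots,
$$\mu_{timed}\ge\frac Bk\sum_{j=1}^k\left(1-\frac{j-1}k\right)=\frac{k+1}{2k}B.$$

For sharpness, take the example of Theorem 3 with $v=k$, in which all lifetimes equal $k$. There $\mu_{timed}\le q(k+1)/2$ and $\mu_{budgeted}\ge qk/(1+q(k-1))$. Let $q\to0$. □

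**Theorem 8** (Geometric lifetimes and their mixtures). *Let lifetimes be i.i.d. and unannounced, with finite mean. Suppose that $T_n=E[(D-n)^+]$ satisfies*
$$T_0T_{a+n}\ge T_aT_n\qquad\text{for all }a,n\ge0.$$
*This holds for geometric distributions and for their mixtures of finite mean. Then, for every reward model,*
$$\mu_{timed}\ge\left(1-\left(1-\frac1k\right)^k\right)\mu_{budgeted}.$$
*For each $k$ the constant is best possible already over geometric distributions, in both the deterministic and the stochastic model.*

Proof. For a mixture of geometric distributions, $T_n/T_0=E[Q^n]$ for some random $Q\in[0,1)$. The hypothesis then holds because $Q^a$ and $Q^n$ are nonnegatively correlated.

In general, let $H_n=P(D>n)$, so that $T_n=\sum_{j\ge n}H_j$. The hypothesis with $a=n=1$ gives $H_1\le1-1/L$. Hence $P(D=1)>0$ and $d=1$.

Take $\tau$, $z$ and $B$ from Lemma 6. The event $\tau=0$ depends only on the rule's coins, and such arms are discarded at birth. The algorithm picks the living, undiscarded, never-pulled arm in the lowest-numbered slot. It pulls this arm without interruption until the arm dies or its rule stops. Call this a *run*. It then starts another run, waiting if no arm qualifies. We show that (a) the algorithm pulls often, and (b) runs earn at least $B$ per pull on average.

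For (a), let the age of an arm be the number of steps it has lived before the current one. An arm of age $a$ has been pulled at most $a$ times. If its rule has $\tau>a$, it is therefore either in its run or waiting for one, and the algorithm makes a pull at this step. By Theorem 1, the probability that a given slot holds such an arm at step $s$ is
$$\sum_{a\le s}u_{s-a}H_aP(\tau>a)\ \longrightarrow\ \frac{c(\tau)}L=\frac1k.$$
These events do not depend on the algorithm's choices of slot, and they are independent across slots. So the expected number of pulls is at least $(1-(1-1/k)^k)t-o(t)$.

For (b), let $g_n=E[X-B;\tau>n]$. Then
$$\sum_{n\ge0}H_ng_n=w(\tau)-Bc(\tau)=0.$$
One extra pull on the event $\tau=n$ would change $w-zc$ by $H_nE[X-z;\tau=n]$, and this cannot be positive. Since $z\le B$, for every $n\ge1$ with $H_n>0$ we get
$$g_n-g_{n-1}=E[B-X;\tau=n]\ge0.$$
When $H_n=0$ we have $T_n=T_{a+n}=0$. Summation by parts and the hypothesis now give
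$$\begin{aligned}
\sum_{n\ge0}H_{a+n}g_n&=T_ag_0+\sum_{n\ge1}T_{a+n}(g_n-g_{n-1})\\
&\ge\frac{T_a}{T_0}\Big(T_0g_0+\sum_{n\ge1}T_n(g_n-g_{n-1})\Big)=0.
\end{aligned}$$

Suppose a run starts on an arm of age $a$. The history reveals only that $D>a$ and $\tau>0$ for this arm. So the conditional mean of $X-B$ times the length of the run is
$$\frac{\sum_nH_{a+n}g_n}{H_aP(\tau>0)}\ge0.$$
This proves (b).

Sum this inequality over the runs that start in the first $t$ steps. By Theorem 1 and Wald's identity, the arms born in one slot during these steps have expected total lifetime $t+o(t)$. So the part of the last run beyond the horizon has expected length $o(t)$. The expected reward is therefore at least $B$ times the expected number of pulls, minus $o(t)$. Together with (a), this proves the bound.

For sharpness, let $D$ be geometric, and let $X=1$ with probability $1/k$ and $X=0$ otherwise. At each step some living arm has payoff 1 with probability $1-(1-1/k)^k$, which bounds $\mu_{timed}$.

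Now consider the rule that tries an arm with probability $L/(L+k-1)$ and exhausts it if its payoff is 1. It has $c=L/k$ and $w/c=L/(L+k-1)$. Hence $\mu_{budgeted}\to1$ as $L\to\infty$. □

**Corollary 9.** *For every reward model and every $k\ge2$:*

*(1) With announced i.i.d. lifetimes of finite mean, the algorithm of Theorem 7 earns at least half of the optimal long-run timed reward.*

*(2) With unannounced geometric lifetimes, the algorithm of Theorem 8 earns at least a fraction $1-1/e$ of it.*

Proof. It suffices to show that no timed algorithm earns more than $Bt+o(t)$ in expectation.

In case (1), condition on all lifetimes and apply Lemma 2(a) with the $z$ of Lemma 6. Since rules may depend on $D$, we have $E[U_D(z)]=(B-z)L/k$. The bound follows from Wald's identity.

In case (2), each arm dies with probability $1/L$ after every step. Give each arm a private sequence of coins that decides its death after the steps in which it is pulled. Use separate coins, indexed by slot and step, for all other steps. The private coins define a geometric budget $D'$ of mean $L$.

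Identify an arm by its slot and birth step, and fix everything except its payoff, feedback and private coins. This determines whether it is born. If it is, its number of pulls is $\min(\tau',D')$, where the rule $\tau'$ counts the pulls it would receive if its private coins never killed it. So its reward, less $z$ per pull, has mean at most $(B-z)L/k$. The expected number of arms is $kt/L+o(t)$, and summing over them gives the bound. □

Two constants remain undetermined. For arbitrary unannounced lifetimes with stochastic rewards, Theorems 3 and 5 give the order $1/\sqrt k$ but not the leading coefficient. Also, the tight example in Theorem 7 has synchronized births. We do not know whether the constant of Theorem 8 holds for every lifetime distribution of finite mean with $d=1$.
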